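# A SHORT PROOF OF FUJISHIGE'S THEOREM ON THE LEXICOGRAPHICALLY OPTIMAL BASE OF A POLYMATROID

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(E,\rho)$ be a polymatroid on a finite set and $w$ a positive weight vector. Fujishige's theorem states that an increasing family of bases of the vectors $aw$ $(a\ge 0)$ ends at the unique lexicographically optimal base. This base is characterized by the tightness of its level sets, and it is the unique base minimizing $\sum_e x(e)^2/w(e)$. We give a short, self-contained proof. Optimality and uniqueness follow together from truncating the midpoint of two vectors. This step uses no tight sets, exchanges or induction over levels, and does not mention the rank function. Quadratic minimality then follows from one integral identity.

## 1. Introduction

S. Fujishige [6], extending work of N. Megiddo [10] on network flows, studied the bases $x$ of a polymatroid whose ratios $x(e)/w(e)$, sorted increasingly, form a lexicographically largest sequence. He showed that there is exactly one such base, and that it is reached by raising all coordinates in proportion to $w$, each until it is blocked [6, Theorem 3.1]. He also characterized it by its level sets and by a quadratic minimum property [6, Theorems 3.2 and 3.3].

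The polymatroid proofs known to us pass through a chain of tight sets. In [6] the chain comes from the raising process, whose existence and uniqueness are stated without proof. A competing base is then shown to agree with the candidate by induction along the chain, and the quadratic problem needs a further argument with derivatives and exchanges. F. Bach [1, Proposition 31], who treats more general separable objectives, also uses induction along tight level sets. A. Frank and K. Murota [4, Section 3], [5, Theorem 2.4] work with exchanges and a tight chain. The chain can also be built recursively from sets of extreme density, as by B. Dutta and D. Ray [2]; see also [7, Section 9] and [8].

In the present paper the chain is replaced by a single comparison. Given the candidate $x$ and a competitor $y$, we truncate $(x+y)/2$ at its smallest ratio among the coordinates where $x$ and $y$ differ. The result dominates the corresponding truncation of $x$, so the two truncations are equal, and this forces $y$ to be lexicographically worse. The quadratic theorem is likewise proved without the chain, exchanges or derivatives. Level sets and exchanges appear only in the characterizations whose statements mention them. We prove all four theorems of [6], under their original numbers, including the existence and uniqueness of the raising process. No external result on polymatroids is used.

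Several ingredients are classical. Lemma 2.2 is due to J. Edmonds [3]. Proving existence of a lexicographic optimum by compactness, and uniqueness by averaging, is familiar from D. Schmeidler's nucleolus [12]. B. Radunović and J.-Y. Le Boudec [11] have shown that max-min fairness and water-filling do not depend on submodularity, so we do not claim that generality as new. The integral (3.4) is a standard device of majorization [9], whose connection with polymatroids is known from [2] and [13]. The implications (i) ⇒ (iii) ⇒ (ii) of Theorem 3.2 are proved in the usual way. Our contribution is the direct argument by truncations in Theorem 3.1, and the reduction of the other theorems to it.

## 2. Definitions and Preliminaries

Let $E$ be a nonempty finite set. A *polymatroid* $(E,\rho)$ is given by a nondecreasing function $\rho:2^E\to\mathbb R_+$ with $\rho(\emptyset)=0$ and

$$\rho(A\cup B)+\rho(A\cap B)\le\rho(A)+\rho(B)\qquad(A,B\subseteq E).\tag{2.1}$$

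For vectors, the order $\le$, the minimum $\wedge$ and quotients are taken coordinatewise. We write $x(A)=\sum_{e\in A}x(e)$, and $\chi_e$ denotes the unit vector at $e$. The *independent vectors* are the members of

$$P=\{x\in\mathbb R_+^E\mid x(A)\le\rho(A)\text{ for all }A\subseteq E\}.\tag{2.2}$$

This set is nonempty, compact and convex. It is also *down-closed*: if $0\le y\le x$ and $x\in P$, then $y\in P$. A *base* is a maximal member of $P$. For $v\in\mathbb R_+^E$, a *base of $v$* is a maximal member of $\{x\in P\mid x\le v\}$.

Fix a *weight vector* $w$, that is, a vector with all $w(e)>0$. Fix also $M>0$ such that $x\le Mw$ for every $x\in P$. The bases of $Mw$ are then exactly the bases.

Let $T(x/w)$ be the list of the $|E|$ ratios $x(e)/w(e)$ in nondecreasing order. Write $x\succ y$ if $T(x/w)$ and $T(y/w)$ differ and the former is larger at the first place where they do. A base $x$ is *lexicographically optimal* if no base $y$ satisfies $y\succ x$.

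**Lemma 2.1:** If $x$ and $y$ agree outside a nonempty set $D$ and $\min_D x/w>\min_D y/w$, then $x\succ y$.

(Proof) Put $m=\min_D y/w$. The two lists have the same terms below $m$, and the list of $y$ has more terms equal to $m$. Q.E.D.

Lemma 2.1 is the only lemma needed for Theorem 3.1. Submodularity enters the later theorems through the next one. A set $A$ is *tight* for $x\in P$ if $x(A)=\rho(A)$.

**Lemma 2.2:** Let $x\in P$.

(a) Unions and intersections of sets tight for $x$ are tight for $x$.

(b) If $x$ is a base of $v$, then $y(E)\le x(E)$ for every $y\in P$ with $y\le v$.

(Proof) (a) If $A$ and $B$ are tight, then

$$\rho(A)+\rho(B)=x(A\cup B)+x(A\cap B)\le\rho(A\cup B)+\rho(A\cap B).$$

By (2.1) equality holds, so $A\cup B$ and $A\cap B$ are both tight.

(b) The union $A$ of all tight sets is tight. A coordinate of $x$ outside $A$ can be raised slightly within $P$, so maximality gives $x=v$ outside $A$. Hence $y(E)\le\rho(A)+v(E-A)=x(E)$. Q.E.D.

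## 3. Lexicographically Optimal Base

The raising process of [6] is a family $(u_a)_{a\ge0}$ such that

$$u_a\text{ is a base of }aw,\qquad u_a\le u_b\quad(0\le a\le b).\tag{3.1}$$

Call a vector $x\in P$ *filled* if its truncations form such a family, that is, if

$$x\wedge aw\ \text{ is a base of }aw\quad\text{for every }a\ge0.\tag{3.2}$$

**Theorem 3.1:** There is exactly one filled vector $x^*$. It is a base, and $x^*\succ y$ for every other $y\in P$. In particular, it is the unique lexicographically optimal base with respect to $w$. Moreover, exactly one family satisfies (3.1), namely

$$u_a(e)=\min\{a,c(e)\}\,w(e),\qquad\text{where }c=x^*/w.\tag{3.3}$$

(Proof) *Existence.* The terms of $T(x/w)$ are continuous in $x$. Maximizing them in turn over the compact set $P$ gives an $x\in P$ such that no $y\in P$ satisfies $y\succ x$.

Suppose that some $x\wedge aw$ is not a base of $aw$. Since $P$ is down-closed, there are $e\in E$ and $d>0$ such that $y=(x\wedge aw)+d\chi_e$ lies in $P$ and $y\le aw$. Then $x(e)<y(e)\le aw(e)$, and $y/w=a$ at every other coordinate where $y$ differs from $x$. Lemma 2.1 gives $y\succ x$, a contradiction. So $x$ is filled.

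*Optimality and uniqueness.* Let $x$ be any filled vector and let $y\in P$, $y\ne x$. Put

$$D=\{e\mid x(e)\ne y(e)\},\qquad z=\tfrac12(x+y),\qquad b=\min_D z/w.$$

The vector $z\wedge bw$ lies in $P$. It equals $bw$ on $D$ and $x\wedge bw$ outside $D$, so

$$x\wedge bw\ \le\ z\wedge bw\ \le\ bw.$$

By (3.2) the first inequality is an equality. Hence $x\ge bw$ on $D$. At an element $e\in D$ attaining $b$, the distinct numbers $x(e)$ and $y(e)$ have mean $bw(e)$, so $y(e)<bw(e)$. Lemma 2.1 gives $x\succ y$.

Thus there is only one filled vector $x^*$. It is a base, by (3.2) with $a=M$.

*The family.* The truncations (3.3) of $x^*$ satisfy (3.1). Conversely, let $(u_a)$ satisfy (3.1). For $a\le M$ we have $u_a\le u_M\wedge aw\le aw$, so $u_a=u_M\wedge aw$ by maximality of $u_a$. For $a\ge M$ we have $u_a=u_M=u_M\wedge aw$ by maximality of $u_M$. So $u_M$ is filled, whence $u_M=x^*$ and (3.3) holds. Q.E.D.

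For a base $x$ and $e\in E$, the dependence function of [6] is given by

$$\operatorname{dep}(x,e)=\{e'\in E\mid x+d\chi_e-d\chi_{e'}\in P\text{ for some }d>0\}.$$

This set always contains $e$.

**Theorem 3.2:** Let $x$ be a base, let $c_1<\dots<c_p$ be the distinct values of $x/w$, and put $S_i=\{e\mid x(e)\le c_iw(e)\}$. The following are equivalent:

(i) $x=x^*$;

(ii) every $S_i$ is tight for $x$;

(iii) $\emptyset\ne\operatorname{dep}(x,e)\subseteq S_i$ for every $i$ and every $e\in S_i$.

(Proof) (ii) ⇒ (i). For $a\ge0$, the set $S=\{e\mid x(e)\le aw(e)\}$ is empty or is some $S_i$. It is therefore tight for $x$, and so for $x\wedge aw$. No coordinate of $x\wedge aw$ in $S$ can be raised within $P$, and outside $S$ this vector already equals $aw$. So $x$ is filled, and Theorem 3.1 applies.

(i) ⇒ (iii). Suppose $e\in S_i$ and $e'\in\operatorname{dep}(x,e)-S_i$. By convexity, $y=x+d\chi_e-d\chi_{e'}$ lies in $P$ for all small $d>0$. Since $x/w$ is smaller at $e$ than at $e'$, Lemma 2.1 with $D=\{e,e'\}$ gives $y\succ x$ for small $d$. This contradicts Theorem 3.1.

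(iii) ⇒ (ii). As $x$ is maximal, each element lies in a tight set, so $S_p=E$ is tight by Lemma 2.2(a). Let $i<p$, $e\in S_i$ and $e'\notin S_i$. Since $x(e')>0$, the vector $x+d\chi_e-d\chi_{e'}$ is nonnegative for all small $d>0$, yet it is not in $P$. Hence some tight set $A(e,e')$ contains $e$ and not $e'$. By Lemma 2.2(a), the set

$$S_i=\bigcup_{e\in S_i}\ \bigcap_{e'\notin S_i}A(e,e')$$

is tight. Q.E.D.

The proof of the next theorem does not use Theorem 3.2.

**Theorem 3.3:** The vector $x^*$ is the unique base minimizing $f_w(x)=\frac12\sum_{e\in E}x(e)^2/w(e)$.

(Proof) For $y\in P$, the region under the graph of $a\mapsto\max\{y(e)-aw(e),0\}$ on $[0,M]$ is a triangle of area $y(e)^2/(2w(e))$. Summing over $e$ gives

$$f_w(y)=\int_0^M\bigl[\,y(E)-(y\wedge aw)(E)\,\bigr]\,da.\tag{3.4}$$

All bases have the same coordinate sum, by Lemma 2.2(b) with $v=Mw$. So for every base $y$,

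$$f_w(y)-f_w(x^*)=\int_0^M\bigl[\,(x^*\wedge aw)(E)-(y\wedge aw)(E)\,\bigr]\,da.\tag{3.5}$$

The integrand is continuous. It is nonnegative by Lemma 2.2(b), because $x^*\wedge aw$ is a base of $aw$. If $y\ne x^*$, then $y$ is not filled, so for some $a\le M$ the vector $y\wedge aw$ can be increased within $P$ while staying below $aw$. Applying Lemma 2.2(b) to the increased vector shows that the integrand is positive at this $a$. Hence $f_w(y)>f_w(x^*)$. Q.E.D.

**Remark 3.1:** The proof of Theorem 3.1 applies unchanged to every nonempty, compact, convex, down-closed set $P\subseteq\mathbb R_+^E$ (cf. [11]). Theorem 3.3 does not extend to all such sets. For $P=\{x\in\mathbb R_+^2\mid x_1+2x_2\le3\}$ and $w=(1,1)$ we have $x^*=(1,1)$ and $f_w(x^*)=1$, whereas the maximal vector $(3/5,6/5)$ has value $9/10$.

## 4. Characterization of Weight Vectors

The remaining theorem of [6] is a rewording of condition (iii) above. For a base $x$, let $G_x$ be the directed graph on $E$ with an arc $(u,v)$ whenever $u\ne v$ and $u\in\operatorname{dep}(x,v)$. This graph does not depend on $w$.

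**Theorem 4.1:** A base $x$ is lexicographically optimal with respect to a weight vector $w$ if and only if $x/w$ takes a constant value $\hat c_j$ on each strongly connected component $V_j$ of $G_x$, and $\hat c_j\le\hat c_k$ whenever a directed path leads from $V_j$ to $V_k$.

(Proof) This condition and condition (iii) of Theorem 3.2 both say that $x(u)/w(u)\le x(v)/w(v)$ for every arc $(u,v)$ of $G_x$. Q.E.D.
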